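# Consistency of Shrunken and Thresholded B-Wavelet Estimators of a Hölder Continuous Function via Comparison with a Fixed Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Z. Wang's theorem on the pointwise mean square consistency of B-spline wavelet estimators. The model is $y_i=f(x_i)+\varepsilon_i$, with an equally spaced design on the line, a Hölder continuous $f$, and centered uncorrelated errors of bounded variance. The wavelet coefficients are thresholded and then multiplied by weights in $[0,1]$; the thresholds and weights are nonrandom and depend on the level. The proof compares the estimator with the projection of the data at one fixed resolution, and needs a single estimate for a local average. It shows that consistency follows from two conditions, one on the finest levels and one on the coarsest. Together these are strictly weaker than Wang's hypothesis.

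**Keywords:** nonparametric regression, B-spline wavelet, shrinkage, thresholding, mean square consistency.

## 1 Introduction

The purpose of this article is to simplify the proof of the main result of Wang [10, Theorem 5.2]. There a Hölder function $f$ of order $\alpha$ is observed with uncorrelated noise on a regular grid. The data are interpolated by a spline of resolution $M$ and decomposed $M_0$ times. The wavelet coefficients produced at step $\ell$ are thresholded at $\lambda_\ell\ge0$ and multiplied by $m_\ell\in[0,1]$. The theorem says that the reconstructed function is mean square consistent at each point if

$$
S:=\sum_{\ell=1}^{M_0}\Big[\,|1-m_\ell|\,2^{-\alpha(M-\ell)}+M_0\,m_\ell^2(\theta^\ell+\lambda_\ell^2)\Big]\to0\qquad\text{as } M_0\to\infty. \tag{1.1}
$$

Here $\theta>0$ is a geometric rate at which the variances of the coefficients decrease with $\ell$.

The proof in [10] has three main ingredients. The first is a spectral analysis of repeatedly downsampled stationary sequences; its proofs are left to a separate report, and $\theta$ is evaluated numerically. The second is the wavelet characterization of Hölder spaces. The third is a calculation of the bias and variance of a thresholded random variable. The now standard coefficientwise risk bounds (see [5, 6]) shorten this route. But matching such bounds to (1.1) term by term still requires one to identify $\theta$ and to prove coefficient decay of order $\alpha$, which can fail when $\alpha$ exceeds the order of the spline.

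We use none of the three ingredients. We compare the estimator with the projection of the data at a level $J$ that stays fixed as the sample grows. Below $J$, the modification of the coefficients disappears in the limit. From $J$ upward, we use only that thresholding does not enlarge a coefficient, and sum two geometric series. The value of $\theta$ plays no role, and one vanishing moment is enough for every $\alpha$.

The tools are familiar. Our one lemma is the usual calculation for a kernel smoother. Wavelet projections were treated as kernel operators by Antoniadis, Grégoire and McKeague [1] and by Kelly, Kon and Raphael [7], and Brillinger [2] studied linear wavelet fits under stationary noise. Comparing a thresholded expansion with a projection, with different bounds on the coarse and fine levels, is a device of Tao [8] and Tao and Vidakovic [9] for expansions without noise. Our contribution is to observe that this comparison, made at a fixed level, gives all the consistency results of [10] at once.

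## 2 B-Wavelets and Local Interpolation

Let $\varphi=N_p$ be the B-spline of order $p$, and let

$$
\psi(u)=2^{1-p}\sum_{i=0}^{2p-2}(-1)^iN_{2p}(i+1)\,N_{2p}^{(p)}(2u-i)
$$

be the B-wavelet. Splines are taken right continuous. Let $V_j$ and $W_j$ be the closed spans in $L^2(\mathbb R)$ of $\{\varphi(2^j\cdot-k)\}_{k\in\mathbb Z}$ and $\{\psi(2^j\cdot-k)\}_{k\in\mathbb Z}$. We quote only the basic properties of this construction [3, 4]:

(1°) $\varphi$ and $\psi$ are bounded and compactly supported, $\sum_k\varphi(u-k)=1$, $\int\varphi=1$ and $\int\psi=0$;

(2°) their integer translates are Riesz bases of $V_0$ and $W_0$, and $V_{j+1}$ is the orthogonal sum of $V_j$ and $W_j$.

The dual bases in $V_0$ and $W_0$ consist of the translates of functions $\tilde\varphi$ and $\tilde\psi$ which satisfy, for some $b>0$,

$$
|\tilde\varphi(u)|+|\tilde\psi(u)|\le Ce^{-b|u|},\qquad \int\tilde\varphi=1,\qquad\int\tilde\psi=0. \tag{2.1}
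$$

To recall why, let $g$ be $\varphi$ or $\psi$. The trigonometric polynomial $G(\xi)=\sum_k\langle g,g(\cdot-k)\rangle e^{ik\xi}$ is positive by (2°), so the Fourier coefficients $\gamma_k$ of $1/G$ decay geometrically. The dual function is $\sum_k\gamma_kg(\cdot-k)$. Its integral is $G(0)^{-1}\int g$, and $G(0)=1$ when $g=\varphi$.

Put

$$
c_{j,k}(h)=\int\tilde\varphi(u)\,h(2^{-j}(k+u))\,du,\qquad d_{j,k}(h)=\int\tilde\psi(u)\,h(2^{-j}(k+u))\,du .
$$

By (2°), the orthogonal projections $\mathcal P_j$ onto $V_j$ satisfy

$$
\mathcal P_jh=\sum_kc_{j,k}(h)\,\varphi(2^j\cdot-k),\qquad \mathcal P_{j+1}h-\mathcal P_jh=\sum_kd_{j,k}(h)\,\psi(2^j\cdot-k). \tag{2.2}
$$

The first formula defines $\mathcal P_jh$ whenever $\int|h(t)|e^{-a|t|}dt<\infty$ for all $a>0$. The second then still holds at each point, by truncation of $h$ and dominated convergence.

The design points are $x_i=iq2^{-M}$, $i\in\mathbb Z$, where $q$ is a fixed positive integer. The local interpolation schemes in [10] have the form

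$$
P_My(t)=\sum_iy_i\,L(2^M(t-x_i)),\qquad\text{with}\quad\sum_iL(u-qi)=1, \tag{2.3}
$$

where $L$ is a bounded, compactly supported spline. We need no other property of $L$. In the cubic case $q=2$ and $L(u)=\sum_{|r|\le4}w_{|r|}N_4(u+2-r)$, with

$$
(w_0,\dots,w_4)=\big(\tfrac{29}{24},\tfrac7{12},-\tfrac18,-\tfrac1{12},\tfrac1{48}\big).
$$

The identity in (2.3) then holds because the weights sum to one over the even $r$ and also over the odd $r$.

Fix $R\ge1$ such that $\varphi$, $\psi$ and $L$ vanish outside $[-R,R]$.

## 3 The Sample and Its Modified Decomposition

We observe $y_i=f(x_i)+\varepsilon_i$, where the $\varepsilon_i$ are uncorrelated, $E\varepsilon_i=0$ and $E\varepsilon_i^2\le\sigma^2$. As in the analysis in [10], $i$ ranges over $\mathbb Z$. Finite samples are treated in a remark in Section 5.

For $0<\alpha<1$, the class $\mathcal C^\alpha$ consists of the bounded functions that are uniformly Hölder of order $\alpha$. For $n<\alpha<n+1$, it consists of the $f\in C^n$ with $f^{(n)}\in\mathcal C^{\alpha-n}$. Fix the point $x$, and set

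$$
\beta=\min(\alpha,1),\qquad\omega(r)=\max(r^\beta,r^\alpha).
$$

The function $\omega$ is increasing, and $\omega(sr)\le s^\alpha\omega(r)$ for $s\ge1$. Besides measurability, we shall use only the following property of $f$:

$$
|f(t)-f(x)|\le K\,\omega(|t-x|)\qquad\text{for all }t. \tag{3.1}
$$

Every $f\in\mathcal C^\alpha$ satisfies (3.1) for some $K$. For $\alpha<1$ this is the definition. For $\alpha>1$, use the mean value theorem when $|t-x|\le1$, and Taylor's formula with the bounded derivative $f^{(n)}$ when $|t-x|>1$.

The function to be decomposed is

$$
Y=F+Z,\qquad Z=P_M\varepsilon,\qquad F=P_Mf\ \text{ or }\ F=f .
$$

The choice $F=P_Mf$ gives the interpolated data. The theorems in [10] are stated for the idealized model $\mathcal P_Mf+P_M\varepsilon$, which is covered by the choice $F=f$. Indeed, $\mathcal P_M$ has a symmetric, exponentially decaying kernel and fixes the dual functions of every level $j<M$. By Fubini's theorem, $f$ and $\mathcal P_Mf$ therefore have the same coefficients at these levels, and no others are used. We treat both choices together. Since $F$ grows at most polynomially and $E|Z(t)|$ is bounded, (2.2) applies to $Y$ almost surely.

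Write $c_{j,k}=c_{j,k}(Y)$ and $d_{j,k}=d_{j,k}(Y)$. Step $\ell$ of the decomposition produces level $j=M-\ell$, so $d_{M-\ell,k}$ is the coefficient called $d^\ell_k$ in [10].

The hard rule $\eta_\lambda(u)=u1_{\{|u|\ge\lambda\}}$ and the soft rule $\eta_\lambda(u)=\operatorname{sgn}(u)(|u|-\lambda)_+$ of Donoho and Johnstone [5] both satisfy

$$
|\eta_\lambda(u)|\le|u|,\qquad|\eta_\lambda(u)-u|\le\lambda. \tag{3.2}
$$

Let $\eta$ be any measurable rule with these two properties. Given $M_0\ge1$ and nonrandom numbers $m_\ell\in[0,1]$ and $\lambda_\ell\ge0$, the estimator is

$$
\hat f=\mathcal P_{M-M_0}Y+\sum_{j=M-M_0}^{M-1}\sum_k\hat d_{j,k}\,\psi(2^j\cdot-k),\qquad \hat d_{M-\ell,k}=m_\ell\,\eta_{\lambda_\ell}(d_{M-\ell,k}). \tag{3.3}
$$

The levels below $M-M_0$ are left unchanged, so we put $m_\ell=1$ and $\lambda_\ell=0$ for $\ell>M_0$. Then $\hat d_{j,k}=d_{j,k}$ on those levels, and (2.2) turns (3.3) into

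$$
\hat f=\mathcal P_MY+\sum_{j<M}\sum_k(\hat d_{j,k}-d_{j,k})\,\psi(2^j\cdot-k). \tag{3.4}
$$

At each point, only finitely many terms of this sum are nonzero.

## 4 Mean Square Analysis of a Single Coefficient

For a random variable $X$, let $\|X\|=(EX^2)^{1/2}$. From now on, constants $C$ depend only on $K,\alpha,\sigma$, the wavelet and the interpolation scheme.

**Lemma 4.1** *Assume (3.1). If $j<M$ and $|2^jx-k|\le R$, then*

$$
\|c_{j,k}-f(x)\|+\|d_{j,k}\|\le C\big(\omega(2^{-j})+2^{(j-M)/2}\big).
$$

PROOF: In (2.3) the weights are bounded and sum to one. They involve at most $2R+1$ design points, all within $R2^{-M}$ of $t$. Hence, for either choice of $F$,

$$
|F(t)-f(x)|\le C\,\omega(|t-x|+R2^{-M}),\qquad|E\,Z(s)Z(t)|\le C\,1_{\{|s-t|\le2R2^{-M}\}} .
$$

Put $t_u=2^{-j}(k+u)$. By (2.1), the two variables in the statement are

$$
\int g(u)\,[F(t_u)-f(x)]\,du+\int g(u)\,Z(t_u)\,du
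$$

with $g=\tilde\varphi$ and $g=\tilde\psi$ respectively. Since $|t_u-x|+R2^{-M}\le(|u|+2R)2^{-j}$, the first integral has absolute value at most

$$
C\,\omega(2^{-j})\int|g(u)|\,(|u|+2R)^\alpha\,du\le C\,\omega(2^{-j}).
$$

The second integral has mean square at most

$$
C\iint_{|u-v|\le2R2^{j-M}}|g(u)g(v)|\,du\,dv\le C\,2^{j-M}\sup|g|\int|g|\le C\,2^{j-M}.\qquad\square
$$

REMARK: Taking $f=0$ and $x=2^{-j}k$ shows that the variance of a coefficient at step $\ell$ is $O(2^{-\ell})$. This proves the bound (4.6) of [10] with $\theta=1/2$, the value suggested there by numerical evidence.

## 5 Consistency of the Estimators

We consider a sequence of estimators (3.3), along which $M$, $M_0$, $\{m_\ell\}$ and $\{\lambda_\ell\}$ may all vary. Limits are taken along this sequence. No relation between $M$ and $M_0$ is assumed.

**Theorem 5.1** *In the model of Section 3, let $f$ satisfy (3.1) at $x$. Suppose that*

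$$
m_\ell\to0\qquad\text{for each fixed }\ell\ge1, \tag{5.1}
$$

$$
B_J:=\sum_{\ell\ge1,\ M-\ell<J}\big[(1-m_\ell)2^{-\alpha(M-\ell)}+m_\ell\lambda_\ell\big]\to0\qquad\text{for each fixed integer }J\ge0. \tag{5.2}
$$

*Then $MSE[\hat f(x)]=\|\hat f(x)-f(x)\|^2\to0$.*

PROOF: Fix $J\ge0$. Eventually $M>J$, because $M\le J$ implies $B_J\ge(1-m_1)2^{-\alpha J}$. In (3.4), expand $\mathcal P_MY$ down to level $J$ by (2.2). Since the translates of $\varphi$ sum to one,

$$
\begin{aligned}
\hat f(x)-f(x)&=\sum_k(c_{J,k}-f(x))\,\varphi(2^Jx-k)\\
&\quad+\sum_{j<J}\sum_k(\hat d_{j,k}-d_{j,k})\,\psi(2^jx-k)+\sum_{J\le j<M}\sum_k\hat d_{j,k}\,\psi(2^jx-k)\\
&=A_0+A_1+A_2 .
\end{aligned}
$$

At each level at most $2R+1$ values of $k$ contribute, and Lemma 4.1 applies to all of them. In particular,

$$
\|A_0\|\le C\big(2^{-\beta J}+2^{(J-M)/2}\big).
$$

For $j=M-\ell<J$, (3.2) gives $|\hat d_{j,k}-d_{j,k}|\le(1-m_\ell)|d_{j,k}|+m_\ell\lambda_\ell$. The lemma gives $\|d_{j,k}\|\le C(\omega(2^{-j})+1)\le C2^{\alpha(J-j)}$. By the triangle inequality,

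$$
\|A_1\|\le C\,2^{\alpha J}B_J .
$$

For $j=M-\ell\ge J$, (3.2) gives $|\hat d_{j,k}|\le m_\ell|d_{j,k}|$, and so $\|\hat d_{j,k}\|\le C(2^{-\beta j}+m_\ell2^{-\ell/2})$. Summing over $j$ bounds $\|A_2\|$, and altogether

$$
\|\hat f(x)-f(x)\|\le C\Big(2^{-\beta J}+2^{(J-M)/2}+2^{\alpha J}B_J+\sum_{\ell\ge1}m_\ell2^{-\ell/2}\Big). \tag{5.3}
$$

The second term tends to zero, since $M$ eventually exceeds every fixed integer. The third tends to zero by (5.2), and the fourth by (5.1) and dominated convergence. Thus $\limsup\|\hat f(x)-f(x)\|\le C2^{-\beta J}$, where $C$ does not depend on $J$. Let $J\to\infty$. $\square$

Wang's theorem follows at once.

**Theorem 5.2** (Wang [10, Theorem 5.2]) *In the model of Section 3, let $f\in\mathcal C^\alpha$, and let $\hat f$ use hard or soft thresholding. If (1.1) holds for some fixed $\theta>0$, then for every $x$,*

$$
MSE[\hat f(x)]\to0\qquad\text{as }M_0\to\infty .
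$$

PROOF: Once $M_0\ge\ell$, we have $m_\ell^2\le\theta^{-\ell}S$, which gives (5.1). By the Cauchy–Schwarz inequality, $(\sum_\ell m_\ell\lambda_\ell)^2\le M_0\sum_\ell m_\ell^2\lambda_\ell^2\le S$. Hence $B_J\le S+\sqrt S$, which gives (5.2). $\square$

REMARK: Setting every $\lambda_\ell=0$ gives the linear case, Theorem 5.1 of [10]. The next statement contains the remaining consistency results of that report: its Corollaries 5.1 and 5.2, and its Proposition 5.1, which is stated there for the hard rule only.

**Corollary 5.1** *In the model of Section 3, let $f\in\mathcal C^\alpha$. Suppose that $M_0\to\infty$, $M-M_0\to\infty$, and $m_\ell\to0$ for each fixed $\ell$. Then $MSE[\hat f(x)]\to0$ for every $x$, for arbitrary hard or soft thresholds.*

PROOF: $B_J=0$ as soon as $M-M_0\ge J$. $\square$

REMARK: The bound (5.3) depends on $f$ and $x$ only through $K$. The convergence is therefore uniform over all pairs $(f,x)$ that satisfy (3.1) with the same $K$. In particular, for $f\in\mathcal C^\alpha$ it is uniform in $x\in\mathbb R$ if $\alpha<1$, or if $\alpha>1$ and $f'$ is bounded.

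REMARK: If only the design points in $[0,1]$ are observed, extend the sample by zeros. This replaces $f$ by $f1_{[0,1]}$ and the missing errors by $0$. The assumptions on the errors still hold, and so does (3.1) for each $0<x<1$, with a constant depending on $x$. The results above thus give consistency at interior points for finite samples as well.

## 6 An Example

Take $M_0=M\to\infty$, and let $m_\ell=\sqrt{\ell/M}$ and $\lambda_\ell=1/\sqrt\ell$ for $1\le\ell\le M$. Then $S\ge M\sum_\ell m_\ell^2\lambda_\ell^2=M$, so (1.1) fails for every $\theta$. Corollary 5.1 does not apply either, because $M-M_0=0$.

Condition (5.1) clearly holds. Since $1-\sqrt{1-j/M}\le j/M$ for $0\le j<M$, we also have

$$
B_J\le J^2/M+J/\sqrt M\to0 .
$$

By Theorem 5.1, the estimator is consistent at every point for every $f\in\mathcal C^\alpha$. Conditions (5.1) and (5.2) are therefore strictly weaker than (1.1).
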